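# On the Universal Observability of Quantized Control Systems from a Single Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control system can be assembled from autonomous predictive models by restricting the input to finitely many values and switching quickly between them. In practice, such models see only a few measurements, and often not even the past inputs. This raises the question of whether suitable models exist, and whether they survive the limit of fast switching on which the performance guarantees depend. We prove a Takens theorem that is uniform in the switching signal. If the system is analytic and its convexified dynamics have isolated equilibria, then almost every scalar sensor determines the state with Hölder stability, for all measurable switching signals and without knowledge of the signal. No dwell time or excitation is required, and the number of inputs is arbitrary. For known inputs, and under a condition on the linearizations at equilibria, all delay maps are bi-Lipschitz with constants independent of the switching time. We deduce control guarantees for single-sensor surrogates. Quantization is essential: for the Lorenz system with a continuous input, an open set of sensors admits no accurate predictor of any memory length.

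---

Most complex systems can be measured in only a few places. Data-driven forecasting compensates for this with memory, in the form of delay coordinates or recurrent networks. For autonomous systems, this is justified by the theorems of Takens [3], Aeyels [4] and Sauer, Yorke and Casdagli [5], according to which one generic sensor suffices. Quantitative versions can be found in [6, 7].

The QuaSiModO framework of Peitz and Bieker [1] turns such forecasts into controllers. It replaces the control set $U$ by a finite set $V$, learns one autonomous model per element of $V$, and switches between the models with time step $\Delta t$. By sum up rounding [2], a suitable $V$ costs only $O(\Delta t)$ in the objective. The resulting guarantee assumes surrogates whose errors remain under control as $\Delta t\to0$. For full-state measurements, the true flow maps show that such surrogates exist. For partial measurements, existence is left open. Moreover, the recurrent models in [1] receive past measurements but not the inputs that produced them.

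Existing theory does not close this gap. Stark, Broomhead, Davies and Huke [8] obtain delay embeddings for generic finite families of maps, with known inputs and without uniformity in the time step. Fast switching approximates continuous inputs, for which Gauthier and Kupka [9] showed that observability under all inputs is generic only when there are more sensors than inputs. Otherwise, one has to select informative inputs [10] and reserve time for them [11]. Invertibility criteria for switched systems [12] concern piecewise constant signals and give no estimate in the limit of fast switching.

We show that quantization removes this obstruction. For almost every scalar sensor, and under the assumptions stated below:

1. the output on any time window determines the state with Hölder stability, for **every unknown switching signal** (Theorem 2.4);
2. for known inputs, the delay maps are bi-Lipschitz, **uniformly in $\Delta t$ and in the input sequence** (Theorem 2.6);
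3. there are single-sensor surrogates whose control guarantees are uniform in $\Delta t$ (Theorem 2.7 and Corollary 2.8).

The mechanism is a count. A signal that chatters between $k$ input values has $k-1$ free duty cycles, while the output displays $k$ slopes. In effect, there is always one more output than there are inputs.

That a ripple provides additional "virtual" measurements is an idea from signal injection [13] and pulse width modulation [14]. The jet count for systems with surplus outputs, and the use of analyticity to reach measurable inputs, go back to [9]. We perturb sensors by polynomials as in [5], and our derivation of a Hölder estimate from a Noetherian ring is inspired by Kohn's multiplier ideals [15]. The new conclusion is that the ripple of an arbitrary, unknown switching signal always suffices.

Section 1 introduces the setting and Section 2 contains the theorems and proofs. Section 3 uses the Lorenz system to show that quantization is necessary and that the admissible noise level is sharp.

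## 1 From one sensor to a control system

Consider $\dot y=g(y,u)$ on an open convex set $Y\subseteq\mathbb R^n$, with $u$ in a compact set $U$. The function $g$ is continuous and locally Lipschitz in $y$, uniformly in $u$. We fix a compact convex set $K\subset Y$, a memory length $\tau=d\Delta t$ and a horizon $T=p\Delta t$. Constants may depend on the system, the sensor, $K$, $\tau$ and $T$, but never on $\Delta t$ or on the input signal.

### 1.1 Quantization

Let $V=\{u^1,\dots,u^m\}\subseteq U$, and assume that the fields $g_j=g(\cdot,u^j)$ are real analytic. Their time-$\Delta t$ maps are denoted by $\Phi_j$. A *weight* is a probability vector, and $g_\alpha=\sum_j\alpha_jg_j$.

A *relaxed trajectory* $(y,\alpha)$ solves $\dot y=g_{\alpha(t)}(y)$ with measurable weights. It is *switched* if $\alpha(t)$ is always a unit vector. It is *sampled* if, in addition, a single mode $j_i$ is used on each interval $[i\Delta t,(i+1)\Delta t)$.

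Integration by parts and Grönwall's lemma give the basic estimate of [2]:

$$
\sup_t|y(t)-\bar y(t)|\le C\Big(|y(0)-\bar y(0)|+\sup_t\Big|\int_0^t(\alpha-\bar\alpha)\,dt'\Big|\Big).\tag{1}
$$

It holds on bounded time intervals whenever $y$ stays in $K$ and the right-hand side is small.

We use two assumptions on the equilibria.

**(A1)** For every weight $\alpha$, the zeros of $g_\alpha$ are isolated.

**(A2)** If $g_\alpha(y)=0$, then $Dg_\alpha(y)$ is the same matrix for all weights with this property, and its complex eigenspaces are one-dimensional.

Assumption (A1) is in force throughout, and it is generic (Remark 2.2). Assumption (A2) is needed only for the Lipschitz estimate. Its first part is automatic if $g(y,u)=g_0(y)+Bu$.

### 1.2 Observation & Modeling

We measure one scalar $z=f(y)$. Fix any analytic $f_0:Y\to\mathbb R$. A statement holds for *almost every sensor* if it holds for $f=f_0+q$ and Lebesgue-almost every polynomial $q$ of degree at most $4n+3$. The dynamics are not perturbed.

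In mode $j$, the output has slope $a_j(y)=df(y)\,g_j(y)$. The *record* of a relaxed trajectory on $[0,\tau]$ is the measure

$$
\nu=\int_0^\tau\sum_{j=1}^m\alpha_j(t)\,\delta_{(t,\,f(y(t)),\,a_j(y(t)))}\,dt .
$$

For a switched trajectory, $\nu$ is the image of Lebesgue measure under $t\mapsto(t,z(t),\dot z(t))$, so it is computed from the output alone. We compare records in the Wasserstein distance

$$
W(\nu,\bar\nu)=\sup\Big\{\int h\,d(\nu-\bar\nu):\operatorname{Lip}(h)\le1\Big\},
$$

where $\mathbb R^3$ carries the $\ell^1$ norm. For switched trajectories, $W(\nu,\bar\nu)\le\|z-\bar z\|_{W^{1,1}(0,\tau)}$.

A delay vector $\mathbf z=(z_0,\dots,z_d)$ has a record as well, obtained from the map $t\mapsto\big(t,z_i,(z_{i+1}-z_i)/\Delta t\big)$ on the $i$-th grid interval. Suppose that $\mathbf z$ is measured along a sampled trajectory in $K$ with errors at most $\sigma$. Then its record $\nu^{\Delta t}$ satisfies

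$$
W(\nu^{\Delta t},\nu)\le C\kappa,\qquad \kappa:=\Delta t+\sigma/\Delta t.\tag{2}
$$

We also use the norm $\|\mathbf z\|_*=|z_0|+\sum_{i<d}|z_{i+1}-z_i|$.

### 1.3 Optimization

Having observed a window of length $\tau$, we want to minimize

$$
J(u)=\Delta t\sum_{i=0}^{p-1}P(z_{i+1}),
$$

where $P$ is Lipschitz and the index $0$ now denotes the present. We assume that the observed trajectory is sampled, and that it stays in $K$ together with all its continuations by inputs in $U^p$.

Let $J^*$ be the infimum over $U^p$, computed with full knowledge of the state. The quantization bound of [1, Section 2.2], in this normalization, reads

$$
\min_{V^p}J\le J^*+C(D+\Delta t),\qquad D=\sup_{y\in K,\,u\in U}\operatorname{dist}\big(g(y,u),\operatorname{Conv}g(y,V)\big).\tag{3}
$$

## 2 Performance guarantees

We use three classical facts from analytic geometry.

- The ring $\mathcal O(Q)$ of germs of real analytic functions along a compact cube $Q$ is Noetherian [16].
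- If $\phi,\psi$ are analytic near a compact semianalytic set and $\psi$ vanishes at all zeros of $\phi$ in that set, then $|\psi|^M\le C|\phi|$ on it for some $M$ and $C$ (Łojasiewicz inequality [17]).
- A semianalytic set is a countable union of analytic manifolds [17]. If an analytic map with countable fibers sends it into a finite union of $\ell$-dimensional affine spaces, the rank theorem shows that these manifolds have dimension at most $\ell$.

### 2.1 Choice of the sensor

Two auxiliary systems describe indistinguishable motions. Each consists of finitely many analytic vector fields $X_e$ and an analytic function $F$.

The *pair system* on $Y\times Y$ has indices $e=(i,j)$, with

$$
X_{ij}(y,\bar y)=\big(g_i(y),g_j(\bar y)\big),\qquad F=f(y)-f(\bar y).
$$

Thus $X_{ij}F=a_i(y)-a_j(\bar y)$.

The *tangent system* on $Y\times(\mathbb R^n\setminus\{0\})$ is

$$
X_j(y,\xi)=\Big(g_j(y),\ Dg_j(y)\xi-\frac{\langle Dg_j(y)\xi,\xi\rangle}{|\xi|^2}\,\xi\Big),\qquad F=df(y)\,\xi .
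$$

Here $X_jF=da_j(y)\,\xi$ wherever $F=0$.

We call an analytic arc $\gamma$ *silent* if, for some index set $S$ and analytic coefficients $b_e$ of arbitrary sign,

$$
\dot\gamma=\sum_{e\in S}b_e(t)X_e(\gamma),\qquad F(\gamma)=0,\qquad X_eF(\gamma)=0\quad(e\in S).
$$

**Lemma 2.1.** *Almost every sensor has the following properties.*

*(i) Every silent arc of the pair system in $\{y\ne\bar y\}$ is constant.*

*(ii) For the pair system, there are no point with $y\neq\bar y$ and weight $\beta$ such that $F=0$, $\sum_e\beta_eX_e=0$ and $\beta_eX_eF=0$ for all $e$.*

*(iii) The component $y$ is constant on every silent arc of the tangent system.*

*(iv) If (A2) holds and $g_\alpha(y)=0$, then no nonzero $Dg_\alpha(y)$-invariant subspace is annihilated by $df(y)$ and by all $da_j(y)$ with $\alpha_j>0$.*

*Proof.* We use a counting principle. Suppose that $c$ equations are affine and linearly independent in $q$, and depend smoothly on a parameter in a manifold of dimension less than $c$. Their joint solution set is then a manifold of dimension less than that of the polynomial space. Its projection is a null set, so there is no solution for almost every $q$. The degree $4n+3$ allows us to prescribe jets of order $2n+1$ at two points, or of order $2n+2$ at one point.

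*Parameters for arcs.* Consider a nonconstant analytic arc in $\mathbb R^N$ that is tangent to the span of some analytic fields $X_e$. On a subarc, we can select a basis $X_1,\dots,X_k$ of this span. After relabeling and reparametrizing,

$$
\dot\gamma=X_1(\gamma)+\sum_{e=2}^kb_e(t)X_e(\gamma).\tag{4}
$$

Put $r=2n$. The $(r+1)$-jet of $\gamma$ at $0$ is determined by $\gamma(0)$ and the $r$-jets of the $b_e$, that is, by

$$
N+(k-1)(r+1)
$$

parameters. We exclude three kinds of arcs. The independence and nonvanishing conditions in each case define an open subset of the parameter space.

*(a) An arc $y(t)$ with $\dot y\neq0$, tangent to the span of some $g_e$, along which the corresponding $a_e$ are constant.*

The covector $dq(y(t))$ can have any $r$-jet. Indeed, in local coordinates with $y(t)=(t,0,\dots,0)$, the function

$$
\int_0^{x_1}\lambda_1(t)\,dt+\sum_{i\ge2}\lambda_i(x_1)\,x_i\tag{5}
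$$

has differential $\lambda(t)$ along the arc. Hence the vanishing of the derivatives of orders $1,\dots,r$ of the $k$ functions $a_e(y(t))$ gives $kr$ independent equations. Since $k\le n$, we have $kr>n+(k-1)(r+1)$.

*(b) A silent arc of the pair system with $y\ne\bar y$, $\dot y\ne0$ and $\dot{\bar y}\ne0$.*

Applying (5) at both points shows that $dF(\gamma(t))$ can have any $r$-jet. The $r$-jets of the $k$ functions $X_eF(\gamma(t))$ therefore give $k(r+1)$ independent equations. This exceeds $2n+(k-1)(r+1)$.

*(c) A silent arc of the tangent system with $\dot y$ and $\xi$ linearly independent.*

Choose $c_e(t)$ such that the first component of $X_e-c_e\dot\gamma$ is orthogonal to $\dot y$. The $k$ vectors

$$
(0,\xi),\qquad X_e-c_e\dot\gamma\quad(e=2,\dots,k)
$$

lie in $\dot y^\perp\times\mathbb R^n$. They are independent by (4), since all $X_e$ are orthogonal to $(0,\xi)$. Along a silent arc, they are annihilated by $dF=\big(d^2f(\xi,\cdot),\,df\big)$.

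The restriction of $dF$ to $\dot y^\perp\times\mathbb R^n$ can have any $r$-jet. To see this, choose coordinates as in (a) in which $\xi(t)$ is the second coordinate vector. Formula (5) prescribes $df$. Adding $x_2\sum_{i\ge2}h_i(x_1)x_i$ leaves $df$ unchanged on the arc and changes $d^2f(\xi,\cdot)$ by an arbitrary covector that annihilates $\dot y$. We again obtain $k(r+1)$ independent equations for $2n+(k-1)(r+1)$ parameters.

Now (i) follows. If both components of an arc move, a subarc is of type (b). If only one moves, that component has a subarc of type (a). For (iii), suppose that $y$ moves. Either a subarc is of type (c), or $\xi$ is parallel to $\dot y$ on a regular subarc. In the latter case, $da_j\,\xi=0$ makes $a_j$ constant for $j\in S$, which is type (a).

*Proof of (ii).* Let $\ell$ be the rank of the vectors $X_e$ with $\beta_e>0$. By Carathéodory's theorem, $\sum_e\beta'_eX_e=0$ for a weight $\beta'$ with at most $\ell+1$ nonzero entries. The triples $(\beta',y,\bar y)$ with this property form a semianalytic set. By (A1), its fibers over $\beta'$ are countable, so its dimension is at most $\ell$. On the other hand, $F=0$ and $X_eF=0$ for $\ell$ independent vectors $X_e$ are $\ell+1$ independent equations, because $y\ne\bar y$.

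*Proof of (iv).* Let $\ell$ be the rank of the vectors $g_j(y)$ with $\alpha_j>0$. Choose a weight $\alpha'$ with at most $\ell+1$ nonzero entries and $g_{\alpha'}(y)=0$. By (A2), $Dg_{\alpha'}(y)=Dg_\alpha(y)$.

A nonzero invariant subspace contains $\xi=\operatorname{Re}w\neq0$ for a complex eigenvector $w$ with one coordinate equal to $1$. The tuples formed by $\alpha'$, $y$, $w$ and the eigenvalue make up a semianalytic set with countable fibers over $\alpha'$. Its dimension is thus at most $\ell$. The equations $df\,\xi=0$ and

$$
da_j\,\xi=d^2f(\xi,g_j)+df\,Dg_j\,\xi=0,
$$

taken for $\ell$ independent vectors $g_j$, are $\ell+1$ independent equations. ∎

**Remark 2.2.** The same principle shows that (A1) holds after adding almost any polynomial field of degree at most $m$ to $g$. A nonisolated zero yields a regular analytic arc of zeros. Its $m$-jet as a graph and the weight involve $n+(n-1)m+(m-1)$ parameters, whereas the vanishing of $g_\alpha$ along this jet imposes $n(m+1)$ equations.

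### 2.2 Similarity of trajectories

Lemma 2.1 concerns analytic arcs and exact equalities. We now pass to measurable weights and approximate equalities.

A *path* of a system $(X_e,F)$ is a solution of $\dot\gamma=\sum_e\beta_e(t)X_e(\gamma)$ on a compact interval $I$, with measurable weights $\beta$. Its *defect* is

$$
\sup_I|F(\gamma)|+\int_I\sum_e\beta_e\,|X_eF(\gamma)|\,dt.
$$

Fix a sequence $\rho_k\in(0,\tfrac12]$. A sequence $x_k\ge0$ is *negligible* if, for every $M$, eventually $x_k\le\rho_k^M$. It is *substantial* if, for some $M$, eventually $x_k\ge\rho_k^M$. A sequence that is not negligible has a substantial subsequence, and a negligible sequence divided by a substantial one is negligible.

**Lemma 2.3.** *Let $\varrho$ be an analytic function, and let $\pi$ be an analytic map that is constant on every silent arc in $\{\varrho\ne0\}$. Let $\gamma_k$ be paths in a fixed compact set, with negligible defects. Assume that the lengths of their time intervals and $\sup|\varrho(\gamma_k)|$ are substantial. Then, along a subsequence, there are subintervals of substantial length on which $\inf|\varrho(\gamma_k)|$ is substantial and the oscillation of $\pi(\gamma_k)$ is negligible.*

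*Proof.* A *restriction* means passing to a subsequence and to subintervals of substantial length. The paths are uniformly Lipschitz. After one restriction, we may therefore assume that they lie in a compact cube $Q$ inside the domain, that the intervals have length at most $1$, and that $\inf|\varrho(\gamma_k)|$ is substantial.

*Step 1: A prime ideal.* Define

$$
\mathfrak p=\{\phi\in\mathcal O(Q):\ \sup|\phi(\gamma_k)|\text{ is negligible}\}.
$$

Restrictions can only enlarge this ideal. Since $\mathcal O(Q)$ is Noetherian, we may assume that no further restriction changes it.

If $\psi\notin\mathfrak p$, the Lipschitz bound provides a restriction after which $\inf|\psi(\gamma_k)|$ is substantial. This can be done successively for finitely many functions. In particular, $\mathfrak p$ is prime. It contains $F$, but not $\varrho$.

Let $\phi_1,\dots,\phi_s$ generate $\mathfrak p$, and let $Z$ be their common zero set in $Q$. By the Łojasiewicz inequality for $\sum_l\phi_l^2$, every element of $\mathcal O(Q)$ that vanishes on $Z$ lies in $\mathfrak p$. Put

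$$
S=\{e:\ X_eF\in\mathfrak p\}.
$$

*Step 2: Fields that preserve the ideal.* Let $\pi_i$ be a component of $\pi$, and let $X=\sum_{e\in S}b_eX_e$ with $b_e\in\mathcal O(Q)$. We claim that

$$
X\phi_l\in\mathfrak p\ \text{ for all }l\quad\Longrightarrow\quad X\pi_i\in\mathfrak p.\tag{6}
$$

Otherwise $\varrho\,X\pi_i\notin\mathfrak p$, so this function is nonzero at some point of $Z$. Along the integral curve of $X$ through that point, $(\phi_1,\dots,\phi_s)$ solves a homogeneous linear differential equation and therefore vanishes. Near the point, $F$ and all $X_eF$ with $e\in S$ then vanish on the curve as well. We have found a silent arc in $\{\varrho\neq0\}$ on which $\pi_i$ is not constant, a contradiction.

*Step 3: An almost conserved quantity.* Over the fraction field of $\mathcal O(Q)/\mathfrak p$, implication (6) says that the row $(X_e\pi_i)_{e\in S}$ is a linear combination of the rows $(X_e\phi_l)_{e\in S}$. Clearing denominators gives $\psi\notin\mathfrak p$ and $\psi_l\in\mathcal O(Q)$ with

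$$
\psi\,X_e\pi_i\equiv\sum_l\psi_l\,X_e\phi_l\equiv X_e\phi\pmod{\mathfrak p}\qquad(e\in S),
$$

where $\phi=\sum_l\psi_l\phi_l\in\mathfrak p$. The function $\chi=\pi_i-\phi/\psi$ thus satisfies

$$
\psi^2X_e\chi=\psi\,(\psi X_e\pi_i-X_e\phi)+\phi\,X_e\psi\in\mathfrak p\qquad(e\in S).
$$

Restrict so that $|\psi|$ and all $|X_eF|$ with $e\notin S$ have substantial infima along the paths. For $e\in S$, the sequence $\sup|X_e\chi(\gamma_k)|$ is then negligible. For $e\notin S$, the defect bound shows that $\int\beta_e\,dt$ is negligible, while $|X_e\chi|\le C\psi^{-2}$. Consequently,

$$
\int\Big|\frac{d}{dt}\chi(\gamma_k)\Big|\,dt\le\sum_e\int\beta_e\,|X_e\chi(\gamma_k)|\,dt
$$

is negligible. Since $\phi/\psi$ is negligible along the paths, so is the oscillation of $\pi_i(\gamma_k)$. Repeating this for each component proves the lemma. ∎

### 2.3 Bound without knowledge of the input

We can now prove the main result.

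**Theorem 2.4.** *Assume (A1). For almost every sensor, every compact $K\subset Y$ and every $\tau>0$, there are $C$ and $\theta\in(0,1]$ such that any two relaxed trajectories in $K$, with records $\nu$ and $\bar\nu$, satisfy*

$$
\sup_{t\in[0,\tau]}|y(t)-\bar y(t)|\le C\,W(\nu,\bar\nu)^\theta.\tag{7}
$$

*In particular, for any two measurable inputs with values in $V$, which need not coincide,*

$$
\sup_{t\in[0,\tau]}|y(t)-\bar y(t)|\le C\,\|z-\bar z\|_{W^{1,1}(0,\tau)}^\theta .
$$

*Proof.* Take a sensor as in Lemma 2.1. We first turn two nearby records into a path of the pair system.

Let $\varepsilon=W(\nu,\bar\nu)$ be small. By Kantorovich duality, the records have a coupling of cost $\varepsilon$. It lifts to a coupling $\Gamma$ of the measures $\alpha_i(t)\,dt$ and $\bar\alpha_j(\bar t)\,d\bar t$ on $[0,\tau]\times\{1,\dots,m\}$ with

$$
\int\Big(|t-\bar t|+|f(y(t))-f(\bar y(\bar t))|+|a_i(y(t))-a_j(\bar y(\bar t))|\Big)\,d\Gamma=\varepsilon.\tag{8}
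$$

Write the marginal of $(t,i,j)$ as $\beta_{ij}(t)\,dt$. Then $\sum_j\beta_{ij}=\alpha_i$, and we set $\hat\alpha_j=\sum_i\beta_{ij}$. Since $\Gamma(|t-\bar t|>\sqrt\varepsilon)\le\sqrt\varepsilon$,

$$
\sup_t\Big|\int_0^t(\hat\alpha_j-\bar\alpha_j)\,dt'\Big|\le3\sqrt\varepsilon .
$$

By (1), the trajectory $\hat y$ with weights $\hat\alpha$ and initial value $\bar y(0)$ stays within $C\sqrt\varepsilon$ of $\bar y$.

The curve $\gamma=(y,\hat y)$ is a path of the pair system with weights $\beta$. By (8), the integrals of $|F(\gamma)|$ and of $\sum_e\beta_e|X_eF(\gamma)|$ are at most $C\sqrt\varepsilon$. The second integral bounds the variation of $F(\gamma)$. Hence the defect is at most $C\sqrt\varepsilon$.

Suppose now that (7) fails for all $C$ and $\theta$. Then there are pairs of trajectories with

$$
\delta_k:=\sup_t|y_k-\bar y_k|>k\,\varepsilon_k^{1/k}.
$$

Set $\rho_k=\min\{\delta_k,\frac12\}$. Since $\delta_k$ is bounded, $\varepsilon_k\le\rho_k^k$ for large $k$. Thus $\varepsilon_k$ is negligible and $\delta_k$ is substantial.

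By Lemma 2.1(i), we can apply Lemma 2.3 to the associated paths with $\pi=\mathrm{id}$ and $\varrho(y,\hat y)=|y-\hat y|^2$. On the resulting subintervals, let $x_k$ be any value of $\gamma_k$, and let $\beta^k$ be the time average of the weights. The lengths are substantial and the oscillation of $\gamma_k$ is negligible. Averaging the differential equation and the defect therefore shows that $\Theta(x_k,\beta^k)$ is negligible, where

$$
\Theta(x,\beta)=F(x)^2+\Big|\sum_e\beta_eX_e(x)\Big|^2+\sum_e\big(\beta_e\,X_eF(x)\big)^2 .
$$

By Lemma 2.1(ii), $\Theta$ vanishes only where $\varrho=0$. Along a subsequence, the $x_k$ lie in a compact cube in $Y\times Y$. The Łojasiewicz inequality on the product of this cube with the simplex shows that $\varrho(x_k)$ is negligible. But it is substantial by Lemma 2.3, a contradiction. ∎

If the vectors $g_j(y)$ are pairwise distinct on $K$, the trajectory determines the input almost everywhere. The scalar output then determines both the state and the switching signal.

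**Corollary 2.5.** *There is a Hölder continuous decoder $\mathcal R$, independent of $\Delta t$, such that every sampled trajectory in $K$ satisfies*

$$
|\mathcal R(\nu^{\Delta t})-y(\tau)|\le C(\Delta t+\sigma/\Delta t)^\theta .
$$

*Proof.* By (7), the map $\nu\mapsto y(\tau)$ is well defined and Lipschitz for the metric $W^\theta$. Extend each coordinate, with the same constant, to all compactly supported measures of mass $\tau$. Then use (2). ∎

### 2.4 Bound with known input

With known inputs, the samples determine the state exactly, and the exponent becomes one.

**Theorem 2.6.** *Assume (A1) and (A2). For almost every sensor and all $K$ and $\tau$, there are $c,\Delta t_0>0$ with the following property. If $\Delta t\le\Delta t_0$, then any two sampled trajectories in $K$ with the same input sequence satisfy*

$$
c\,|y(0)-\bar y(0)|\le\|\mathbf z-\bar{\mathbf z}\|_*\le c^{-1}|y(0)-\bar y(0)|.\tag{9}
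$$

*The same constants work for all $C^2$ fields and sensors that are sufficiently $C^2$-close to the given ones on a fixed compact neighborhood of $K$.*

*Proof.* Put $a_j^{\Delta t}=(f\circ\Phi_j-f)/\Delta t$. This is the average of $a_j$ along one step, so $a_j^{\Delta t}\to a_j$ in $C^1(K)$. With $y_i=y(i\Delta t)$,

$$
\|\mathbf z-\bar{\mathbf z}\|_*=|f(y_0)-f(\bar y_0)|+\Delta t\sum_{i<d}\big|a_{j_i}^{\Delta t}(y_i)-a_{j_i}^{\Delta t}(\bar y_i)\big|.\tag{10}
$$

The upper bound follows from Grönwall's lemma.

If the lower bound fails, there is a sequence of examples with $\Delta t\to0$ and $\|\mathbf z-\bar{\mathbf z}\|_*=o(\delta)$, where $\delta=|y_0-\bar y_0|>0$. We allow the fields and sensors to vary along the sequence and to converge in $C^2$ to the given ones. This also covers the last assertion.

The curves $\xi=(\bar y-y)/\delta$ are uniformly Lipschitz, and their norms are bounded above and away from zero. Along a subsequence, $\delta$ converges, the curves $y,\bar y,\xi$ converge uniformly, and the weights converge weakly-$*$. We keep the same letters for the limits.

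If $\delta$ has a positive limit, then (10) yields $f(y)=f(\bar y)$ and $\alpha_j\,(a_j(y)-a_j(\bar y))=0$ almost everywhere. Two different relaxed trajectories then have the same record, contradicting Theorem 2.4.

If $\delta\to0$, we divide (10) by $\delta$ and obtain, almost everywhere,

$$
\dot\xi=Dg_{\alpha(t)}(y)\,\xi,\qquad df(y)\,\xi=0,\qquad\alpha_j\,da_j(y)\,\xi=0 .
$$

Thus $(y,\xi/|\xi|)$ is a path of the tangent system with defect zero. By Lemma 2.1(iii), Lemma 2.3 applies to the constant sequence formed by this path, with $\rho_k=\frac12$, $\varrho=1$ and $\pi(y,\xi)=y$. It gives intervals whose lengths are bounded below and on which the oscillation of $y$ tends to zero. Hence $y$ is constant on some interval.

On that interval, $g_{\alpha(t)}(y)=0$ almost everywhere. By (A2), $Dg_{\alpha(t)}(y)$ is a constant matrix $A$, so $\xi(t)$ is analytic and its values span a nonzero $A$-invariant subspace. Let $\alpha'$ be the average weight on the interval. If $\alpha'_j>0$, then $da_j(y)\,\xi(t)$ vanishes on a set of positive measure, hence identically. Since $g_{\alpha'}(y)=0$, this contradicts Lemma 2.1(iv). ∎

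### 2.5 Combination with model error

During optimization, a surrogate is fed its own predictions. We consider the recursion

$$
z^r_{i+1}=z^r_i+\Delta t\,H_{j_i}(\text{current window}),\qquad i=0,\dots,p-1,\tag{11}
$$

started from the measured window. For each fixed mode, this is an autonomous delay model.

In the reservoir architecture of [1], the models share a memory of the outputs and differ only in the readout. The next theorem justifies this structure for sensors whose slope responds to every change of input. The memory consists of finitely many *moments* $\int t^az^bs^c\,d\nu(t,z,s)$ of the record of the current window. The approximation step is the Stone–Weierstrass argument of Boyd and Chua [18].

**Theorem 2.7.** *Let $f$ be as in Theorem 2.4, let $\tau>T$, and assume that $a_i(y)\ne a_j(y)$ for all $y\in K$ and $i\ne j$. For every $\epsilon>0$, there are $\kappa_0>0$ and polynomials $H_1,\dots,H_m$ in finitely many moments, all independent of $\Delta t$, such that (11) satisfies*

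$$
\max_{0\le i\le p}|z_i^r-z_i|\le\epsilon
$$

*for all past and future inputs in $V$, whenever $\kappa\le\kappa_0$.*

*Proof.* Since the slopes are distinct, there are $r_0>0$ and a bounded Lipschitz map $G:\mathbb R^n\times\mathbb R\to\mathbb R^n$ with

$$
G(\hat y,s)=g_j(\hat y)\quad\text{whenever}\quad y\in K,\quad|\hat y-y|\le r_0,\quad|s-a_j(y)|\le r_0 .
$$

We may assume $\epsilon\le\min\{1,r_0\}$, and we put $\epsilon'=\epsilon/(1+T)$. Let $B\subset\mathbb R^2$ be a compact box that contains all points $(f(y),a_j(y))$, $y\in K$, with margin one. Let $\mathcal M$ be the compact space of measures $\nu=dt\otimes\nu_t$ on $[0,\tau]\times B$ whose time marginal is Lebesgue measure.

For $\nu\in\mathcal M$, apply the decoder for windows of length $\tau-T$ to the oldest part of $\nu$. Starting from this state, solve

$$
\dot{\hat y}=\int G(\hat y,s)\,d\nu_t(z,s)\qquad\text{on }[\tau-T,\tau],
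$$

and set $\mathcal R'(\nu)=\hat y(\tau)$. This map is continuous on $\mathcal M$. Indeed, restriction is continuous because the time marginal is fixed and has no atoms, and the solution depends continuously on the data by Arzelà–Ascoli and uniqueness.

Extend the $a_j$ from $K$ to Lipschitz functions on $\mathbb R^n$. Moments separate the points of $\mathcal M$, so there are polynomials $H_j$ in finitely many moments with $|H_j-a_j\circ\mathcal R'|\le\epsilon'/2$ on $\mathcal M$.

We show by induction that every slope in the window is within $\epsilon'$ of the true slope on its grid interval. For measured slopes, this holds if $\kappa_0$ is small. If it holds up to step $i$, the output errors are at most $\sigma+T\epsilon'\le\epsilon$, so the current record lies in $\mathcal M$.

Since $i\Delta t\le T$, the oldest part of this record consists of measurements only. By Corollary 2.5, $\hat y$ starts within $C\kappa^\theta$ of the true state. By the choice of $G$, it follows the true dynamics with the true inputs as long as it stays within distance $r_0$. For small $\kappa_0$, Grönwall's lemma shows that it does so throughout, and that $|\mathcal R'-y_i|\le C\kappa^\theta$, with $C$ independent of $i$. The next slope therefore has error at most $\epsilon'/2+C\kappa^\theta\le\epsilon'$. ∎

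**Corollary 2.8.** *Let $f$ be as in Lemma 2.1, let $\kappa$ be sufficiently small, and let $u^r\in V^p$ minimize the predicted cost. Then*

$$
J(u^r)-J^*\le C(D+\Delta t+E)
$$

*in each of the following cases.*

*(a) The prediction applies the maps $\Phi_j$ to the decoded state, and $E=\kappa^\theta$.*

*(b) The prediction is that of Theorem 2.7, and $E=\epsilon$.*

*(c) The prediction is (11), where the $H_j$ may also depend on the $d$ past inputs. They are $L$-Lipschitz for $\|\cdot\|_*$ and predict the next difference quotient with error at most $\eta$ on true windows. Here $E=\eta+\sigma/\Delta t$, and $C$ depends on $L$.*

*Under (A2), exact models ($\eta=0$) exist in case (c), with $L$ independent of $\Delta t$.*

*Proof.* If the predicted cost is uniformly within $CE$ of $J$ on $V^p$, its minimizer is within $2CE$ of the optimum over $V^p$. In view of (3), it suffices to bound the prediction error.

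Case (a) follows from Corollary 2.5 and (1), and case (b) from Theorem 2.7. In case (c), let $e_i$ be the $\|\cdot\|_*$ norm of the entire error sequence from step $-d$ to step $i$. It dominates the error of the current window, and

$$
e_0\le(2d+1)\sigma,\qquad e_{i+1}\le(1+L\Delta t)\,e_i+\eta\,\Delta t .
$$

Thus $e_p\le e^{LT}(3\tau\sigma/\Delta t+T\eta)$.

Finally, fix a sequence of past inputs. By (9) and Grönwall's lemma, the exact quotient $a_j^{\Delta t}(y_i)$ is a uniformly Lipschitz function of the true window. Extending it with the same constant gives the exact models. ∎

| Information used | Assumption besides (A1) | State reconstruction | Term $E$ |
|---|---|---|---|
| Outputs | none | Hölder | $(\Delta t+\sigma/\Delta t)^\theta$ |
| Finitely many output moments | distinct slopes | any prescribed accuracy | $\epsilon$ |
| Outputs and inputs | (A2) | exact, Lipschitz | $\eta+\sigma/\Delta t$ |

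*Table 1: Single-sensor models and their guarantees.*

## 3 Results for the Lorenz system

We consider the controlled Lorenz system from [1],

$$
\dot y_1=10(y_2-y_1),\qquad\dot y_2=y_1(28-y_3)-y_2+u,\qquad\dot y_3=y_1y_2-\tfrac83y_3,
$$

with $U=[-50,50]$, $V=\{-50,50\}$ and a large ball $K$. Here $D=0$.

### 3.1 Quantized input

The equilibria are $(x,x,\frac38x^2)$ with $u=x(\frac38x^2-27)$, so (A1) holds.

The Jacobian $A$ does not depend on $u$. For $x\neq0$, the upper right $2\times2$ minor of $A-\lambda I$ equals $-10x$, so all eigenspaces are one-dimensional. For $x=0$, the eigenvalues $-\frac83$ and $\frac12(-11\pm\sqrt{1201})$ are distinct. Hence (A2) holds, and Theorems 2.4 and 2.6 apply.

The two slopes differ by $100\,\partial f/\partial y_2$. Theorem 2.7 therefore applies to almost every sensor near $y_2$, the variable tracked in [1].

### 3.2 Continuous input and measurement noise

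**Proposition 3.1.** *There are $c_0,t_0>0$ such that every smooth sensor that is uniformly close enough to $y_3$ on $K$ has the following properties.*

*(i) With inputs in $U$, there are two states with identical infinite input and output histories whose outputs differ by at least $c_0$ after applying $u=50$ for time $t_0$.*

*(ii) With inputs in $V$ and for small $\Delta t$, there are two sampled trajectories with the same inputs whose outputs differ by at most $C\Delta t$ on $[0,\tau]$, while their states stay at distance at least one.*

*Proof.* Near $u=0$ there are two branches of equilibria $y^\pm(u)$, with $x_\pm(0)=\pm\sqrt{72}$. Their third components are $27+u/x_\pm$, so

$$
y_3^+-y_3^-=u\,\Big(\frac1{x_+}-\frac1{x_-}\Big)
$$

has the sign of $u$. If $f$ is close to $y_3$, the intermediate value theorem gives $u^*$ near $0$ with $f(y^+(u^*))=f(y^-(u^*))$. Under the constant input $u^*$, these two states have identical histories.

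Starting from $y^\pm(0)$ with $u=50$, we have $\dot y_3(0)=0$ and $\ddot y_3(0)=\pm50\sqrt{72}$. The third components thus differ at some small time $t_0$, and (i) follows by continuity.

For (ii), apply sum up rounding [2] to the constant weight that represents $u^*$. Its integrated rounding error is at most $C\Delta t$. By (1), the trajectories from $y^\pm(u^*)$ stay within $C\Delta t$ of their initial values. ∎

By (i), no predictor based on past inputs and outputs is uniformly accurate for inputs in $U$, whatever its memory or training set. For almost every one of the same sensors, exact and uniformly Lipschitz predictors exist for inputs in $V$.

By (ii), noise of size $C\Delta t$ can make reconstruction impossible, even with known inputs. The condition $\sigma=o(\Delta t)$ for convergence in Corollary 2.5 is therefore sharp.

## 4 Discussion of the advantages and limitations

**Advantages.** In [1], quantization is a price paid for access to autonomous modeling techniques. Section 3 shows that it can also be the reason why an accurate model exists. The estimates hold on every window and for every switching sequence, including those generated by a feedback controller. The controller thus needs no separate excitation phases, and one sensor suffices for any number of actuators.

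**Limitations.** We prove existence and stability of the models, but no training rate, and the constants $C$ and $\theta$ are not effective. Corollary 2.8 concerns the minimizer over $V^p$ and does not address the cost of computing it. Partial differential equations are covered only after spatial discretization.

Three qualifications in the statements cannot simply be dropped.

- *Some condition on equilibria is needed.* If $g_1=-g_2$, every point is a relaxed equilibrium whose record depends only on $f$ and $|a_1|$. For $n\ge3$, these two numbers cannot determine the state.
- *Exceptional sensors exist.* For the Lorenz system and $f=y_3$, the two relaxed equilibria $y^\pm(0)$ have the same record.
- *Samples without inputs need not determine the state exactly.* If $a_1-a_2$ changes sign in a small ball on which $g_1\ne g_2$, then for small $\Delta t$ there is a state with $f(\Phi_1(y))=f(\Phi_2(y))$ and $\Phi_1(y)\ne\Phi_2(y)$. Some dependence on $\Delta t$ must therefore remain in Corollary 2.5.

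## 5 Conclusion

For analytic systems with isolated relaxed equilibria, finitely many input values make the state stably observable from almost every scalar sensor, however the input switches and even when it is unknown. Together with the Lipschitz estimate for known inputs, this provides the partially observed surrogates that QuaSiModO presupposes, with guarantees that persist as the switching time tends to zero.
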